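# Beyond EUAF: A Sharp Growth Threshold for Elementary Activations on Almost Periodic Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A super-expressive activation function lets a network of fixed size approximate every continuous function on a bounded domain. One such function, PEUAF, was proposed for stationary signals, which live on the whole time axis. We ask when a fixed architecture approximates every almost periodic signal uniformly on $\mathbb R$. For elementary activations, built from arithmetic, piecewise Pfaffian functions and floors, we find a sharp threshold. Suppose that the activations and the arguments of their floors grow at most like $\exp((\log x)^{1+o(1)})$. Then a network containing $L$ floors approximates a sum of tones with Diophantine frequencies no better than the $L$ strongest tones do, whatever its size and weights. In contrast, for every $\gamma>1$, an explicit continuous elementary activation of growth $\exp(O((\log x)^\gamma))$ approximates every almost periodic signal with one architecture. For PEUAF itself, bounded size suffices for an almost periodic signal exactly when its frequencies span a finite-dimensional space over $\mathbb Q$. On a long window $[0,T]$, one PEUAF architecture handles every almost periodic signal with parameters quasi-polynomial in $T$. Superpolynomial parameters are necessary for small error when a Diophantine signal has more tones than the network has neurons.

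## 1. INTRODUCTION

The activation function can change what a neural network is able to approximate. With standard activations, higher accuracy requires more neurons. With a *super-expressive* activation, one architecture reaches every accuracy for every continuous target on a cube (Maiorov and Pinkus, 1999; Yarotsky, 2021; Shen et al., 2022).

Let $g(x)=\operatorname{dist}(x,2\mathbb Z)$ be the triangle wave. Wang et al. (2024) introduced

$$
\mathrm{PEUAF}(x)=\begin{cases} g(wx) & \text{for } x\ge 0,\\[2pt] \dfrac{x}{1+|x|} & \text{for } x<0,\end{cases}
$$

with a trainable frequency $w$. The case $w=1$ is the function EUAF of Shen et al. (2022). Wang et al. argued that these activations suit stationary signals with many frequency components, and tested them on vibration and voltage data.

Approximation theorems on a bounded interval do not address this claim. They allow a network to memorize the signal, with parameters that depend on the length of the recording. To test whether a network represents a stationary signal, one should ask for a single choice of parameters that works at all times. The natural targets are the *almost periodic* signals, which are the uniform limits of finite sums of tones $a\cos(2\pi(\lambda t+\theta))$.

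This leads to two questions. Can a PEUAF network of fixed size carry arbitrarily many frequencies? If it cannot, what must an activation have in order to do so?

We answer both for elementary activations, a class that includes the standard ones, the sine and PEUAF. Periodicity enters such an activation through floor operations, and a sine or PEUAF neuron uses one floor. By the growth of an activation we mean the growth of its values and of the arguments of its floors. The contributions are the following.

- **Each floor carries at most one tone.** Below the growth rate $\exp((\log x)^{1+o(1)})$, we find the exact best uniform error of networks with $L$ floors on sums of tones with Diophantine frequencies. It is attained by keeping the $L$ strongest tones.

- **The threshold is sharp.** For every $\gamma>1$, we construct a continuous elementary activation of growth $\exp(O((\log x)^\gamma))$ for which one architecture approximates all almost periodic signals on $\mathbb R$.

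- **We determine what PEUAF can do.** We characterize the almost periodic signals that it approximates on $\mathbb R$ with bounded size. On $[0,T]$, for large $T$, a fixed architecture needs parameters of size at most $\exp((\log T)^{27})$. For small error on a Diophantine signal with more tones than neurons, it needs at least $\exp((\log T)^{1+c})$.

The last lower bound is beyond the reach of counting. At a given accuracy, sums of $k$ tones with bounded frequencies and amplitudes have only $T^{O(k)}$ distinguishable behaviors on $[0,T]$. Our bound is superpolynomial and holds for explicit individual signals.

## 2. RELATED WORK

We review approximation on unbounded domains in Section 2.1, super-expressiveness in Section 2.2, and the sources of our tools in Section 2.3.

### 2.1. Conventional and Periodic Activation Functions

Van Nuland (2024) studied uniform approximation on all of $\mathbb R^d$ with conventional activations. Sine activations are used to represent signals (Sitzmann et al., 2020). Ziyin et al. (2020) showed that an activation with a periodic part can extrapolate periodic functions. In these approximation results the network grows with the accuracy.

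### 2.2. Super-Expressive Activation Functions

Yarotsky (2021) proved that $\{\sin,\arcsin\}$ is super-expressive and that piecewise Pfaffian activations are not. Shen et al. (2022, Theorem 1) proved that EUAF networks of width $36d(2d+1)$ and depth $11$ are dense in $C([a,b]^d)$. Wang et al. (2024) extended that construction to activations that have a non-polynomial analytic piece and can reproduce the triangle wave. Recent work gives explicit constructions and bounds on parameter size and bit complexity (Fan et al., 2026; Li et al., 2026; Cheng et al., 2026). These results concern bounded domains.

The closest positive result on the whole line is due to Laczkovich and Ruzsa (2000). They approximate functions uniformly on $\mathbb R$, under a mild growth condition, by elementary formulas of bounded complexity. Their formulas may use the exponential function without restriction. We show that almost periodic signals need far less growth, and we determine how much.

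On the negative side, Yarotsky (2023) found polynomial constraints on networks with one layer of transcendental activations. Our lower bound allows periodic and transcendental functions to be nested arbitrarily.

### 2.3. Computation with the Floor Function

Mansour et al. (1991) proved lower bounds for computations with floors by restricting to structured inputs. Bergelson and Leibman (2007) described the distribution of bounded expressions built from polynomials and floors. Our lower bound passes to arithmetic progressions on which a polynomial phase is nearly constant, as in Gowers (2001). It separates nearly rational coefficients from equidistributed ones, as in Green and Tao (2012). The additional point is that each floor can be removed at the cost of one frequency, however high the degree of its phase.

Our construction uses four known devices: Bshouty's evaluation of a polynomial by one division (see Lürwer-Brüggemeier and Ziegler, 2008), approximate Chinese remaindering (Beame et al., 1986), Newton series modulo prime powers (Mahler, 1958), and the storage of an infinite table in a real weight (Siegelmann and Sontag, 1994).

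## 3. Super-Expressive Activation Functions on the Whole Time Axis

Write $\|x\|$ for the distance from $x$ to $\mathbb Z$, so that $g(2x)=2\|x\|$. Write $e(x)=\exp(2\pi i x)$, and $|\mathbf b|$ for the maximum norm of a vector.

Our networks have one input $t$. Each neuron applies an activation to an affine function of $t$ and the outputs of earlier neurons. The output is an affine function of the same kind. The parameters are the weights, the biases and the frequencies of PEUAF neurons. An activation is *super-expressive on the line* if networks of one fixed size approximate every almost periodic signal uniformly on $\mathbb R$, to every accuracy.

Analytic functions $f_1,\dots,f_r$ on an open interval form a *Pfaffian chain* if each $f_i'$ is a polynomial in $x,f_1,\dots,f_i$. A polynomial in $x,f_1,\dots,f_r$ is a *Pfaffian function*. A function on $\mathbb R$ is *piecewise Pfaffian* if it is Pfaffian on each component of the complement of a finite set. Examples are ReLU, sigmoid, GELU, $\exp$, $\log|x|$, $1/x$, $\arcsin$ and the sine on a bounded interval, each extended by zero where necessary. We use the following terms.

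- A *formula* is a finite sequence of steps. Each step produces the input, a real constant, a sum or product of two earlier values, a piecewise Pfaffian function of an earlier value, or the floor of an earlier value. Its *shape* is the same sequence with the constants left unspecified.

- An activation is *elementary of order at most $\gamma$* if it is computed by a formula whose output and floor arguments are bounded on $[-x,x]$ by $\exp((\log x)^{\gamma+o(1)})$ as $x\to\infty$. The floors of a network are counted in these formulas.

- A *Diophantine signal* is a finite or infinite sum
$$
f(t)=\sum_{j}a_j\cos\big(2\pi(\lambda_jt+\theta_j)\big),\qquad a_1\ge a_2\ge\dots>0,\qquad \sum_j a_j<\infty,
$$
such that for each $k$ there is $C_k$ with
$$
\Big|\sum_{j\le k}b_j\lambda_j\Big|\ge(2|\mathbf b|)^{-C_k}\qquad\text{for all }\mathbf b\in\mathbb Z^k\setminus\{0\}. \tag{1}
$$

**Theorem 1.**

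1. *Let $\phi$ be a network whose activations are elementary of order at most $1$, with $L$ floors in total. For every Diophantine signal $f$,*
$$
\sup_{t\ge0}|\phi(t)-f(t)|\ \ge\ \sum_{j>L}a_j .
$$
*Equality is attained by $L$ sine neurons.*

2. *For every $\gamma>1$, the continuous activation $\varrho_\gamma$ in (2) below is elementary of order at most $\gamma$. It is super-expressive on the line, with $O(1+1/\log\gamma)$ neurons.*

*Hence an elementary activation of order at most $\gamma$ that is super-expressive on the line exists if and only if $\gamma>1$.*

An almost periodic signal has coefficients $\hat f(\lambda)=\lim_{T\to\infty}\frac1T\int_0^Tf(t)e(-\lambda t)\,dt$. Its *rank* is the dimension over $\mathbb Q$ of the span of $\{\lambda:\hat f(\lambda)\neq0\}$.

**Theorem 2.** *Let $f$ be almost periodic.*

1. *PEUAF networks of bounded size approximate $f$ on $\mathbb R$ to every accuracy if and only if $f$ has finite rank. For rank $k\ge1$, at least $k$ neurons are necessary and $O(k^2)$ suffice.*

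2. *There is an absolute constant $N_0$ with the following property. For $\varepsilon>0$ and $T\ge T_0(f,\varepsilon)$, some EUAF network with $N_0$ neurons and parameters bounded by $\exp((\log T)^{27})$ is within $\varepsilon$ of $f$ on $[0,T]$.*

3. *If $f$ is a Diophantine signal with more than $N$ tones, there is $c>0$ with the following property. For all large $T$, every PEUAF network with $N$ neurons that is within $a_{N+1}/2$ of $f$ on $[0,T]$ has a parameter of modulus at least $\exp((\log T)^{1+c})$.*

We first give some examples. Order at most $1$ covers all locally bounded piecewise Pfaffian activations of polynomial growth, with no floors. It covers PEUAF, $\sin x$, $x+\sin^2x$, $\sin(x^2)$ and the functions $\varrho_1,\varrho_2,\varrho_3$ of Wang et al. (2024), with one floor each.

Condition (1) holds for almost all frequencies. It also holds for the square roots of the primes $p_j$. Indeed, $\sum_{j\le k} b_j\sqrt{p_j}$ is a nonzero algebraic integer with at most $2^k$ conjugates, each of size $O(|\mathbf b|)$. Thus for
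$$
f(t)=\sum_{j\ge1}2^{-j}\cos(2\pi\sqrt{p_j}\,t)
$$
the best error with $L$ floors at order at most $1$ is exactly $2^{-L}$.

To define $\varrho_\gamma$, put $U_r=2^{2^r}$ and
$$
h(m)=U_{\lceil\gamma\log_2\log_2(m+1)\rceil}\qquad(m=1,2,\dots).
$$
Let $H_\gamma$ be the odd function that is affine between consecutive integers and satisfies $H_\gamma(m)=h(m)+\frac1{2m}$ for $m\ge1$. Set
$$
\varrho_\gamma(x)=x^2+g(x)+H_\gamma(x). \tag{2}
$$
This function is continuous and elementary. Its floor arguments are $O(1+|x|)$, and
$$
(\log_2(m+1))^\gamma\le\log_2h(m)\le2(\log_2(m+1))^\gamma. \tag{3}
$$
So it has order at most $\gamma$.

The proofs have three steps.

- The first step is a lower bound on a finite window that is uniform in the constants of the formula.

  **Theorem 3.** *Fix a Diophantine signal $f$, a shape with $L$ floors, and $\varepsilon>0$. There are $c>0$ and $T_0$ with the following property. If $T\ge T_0$ and $\phi$ is a formula of this shape whose floor arguments are bounded by $\exp((\log T)^{1+c})$ on $[0,T]$, then*
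  $$
  \sup_{[0,T]}|\phi-f|\ge\sum_{j>L}a_j-\varepsilon .
  $$

- The second step evaluates any number of tones with six divisions of short integers. Define
  $$
  R(x;Z,A,M,M')=\left\lfloor\frac{\big(A\bmod(Z-x)\big)\bmod M}{M'}\right\rfloor .
  $$

  **Theorem 4.** *Let $p$ be a finite sum of tones and let $\varepsilon>0$. There are $u,v\in\mathbb R$ and $b_0$ such that, for every integer $b\ge b_0$, some integers $C_0,\dots,C_8\in[0,2^{b^{26}}]$ satisfy*
  $$
  \big|u\,R\big(R(n+C_0;C_1,\dots,C_4);C_5,\dots,C_8\big)+v-p(n)\big|\le\varepsilon
  $$
  *for all integers $|n|\le2^b$. All moduli and divisors that occur are positive.*

- The third step stores these integers, for all scales at once, in nine real weights. The network reads off the ones it needs at time $t$.

### 3.1. Proof of Theorem 3

We remove the floors one at a time by passing to arithmetic progressions. This takes three lemmas. Their bounds depend polynomially on the degree, which is what gives the sharp threshold.

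**Lemma 1.** *Fix the shape of a formula without floors whose inputs are real polynomials in $x$ of degree at most $D\ge1$. Let $u(x)$ be one of its values and let $r\ge1$. Then $\mathbb R$ splits into at most $(D+r)^C$ points and open intervals such that, on each interval, $u$ is analytic and each of $u^{(r)},u^{(r+1)}$ has constant sign or vanishes identically. The constant $C$ depends only on the shape.*

*Proof.* We use Khovanskii's bound. A nonzero Pfaffian function on an interval, with a chain of length $s$ and all defining polynomials of degree at most $\beta\ge1$, has $O_s(\beta^{s+1})$ zeros (Khovanskii, 1991; Gabrielov and Vorobjov, 2004). Degenerate zeros are handled as in Yarotsky (2021, Proposition 2).

By induction on the steps, the line splits into $O(D^{O(1)})$ points and intervals on which all values so far are Pfaffian, with a common chain of length $O(1)$ and degrees $O(D)$. Sums and products preserve this. Suppose a piecewise Pfaffian function $\sigma$ is applied to a value $v$. On intervals where $v$ is nonconstant, split at the points where $v$ equals a breakpoint of $\sigma$. On each new interval, append to the chain the relevant chain of $\sigma$ composed with $v$. The chain rule keeps all degrees $O(D)$.

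Finally, $u^{(r)}$ and $u^{(r+1)}$ have degree $O(rD)$ in the same chain. Split at their isolated zeros. ∎

The next lemma is a standard consequence of Vinogradov's method. We prove it in order to track the dependence on the degree.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $S\ge16$ be integers and let $0<\delta\le\frac12$. Suppose a real polynomial $F(s)=cs^n+\cdots$ of degree at most $n$ satisfies $|\sum_{s=1}^Se(F(s))|\ge\delta S$. Put $W=\delta^{-(n\log\log S)^C}$. Then some integer $1\le q\le W$ satisfies $\|qc\|\le W/S^n$.*

*Proof.* Let $\nu(\boldsymbol\mu)$ count the integer solutions in $[1,P]$ of
$$
\sum_{i=1}^{v}(x_i^j-y_i^j)=\mu_j\qquad(1\le j\le n),
$$
and put $J=\nu(0)$. Then $\nu\le J$ and $\sum\nu=P^{2v}$. Vinogradov's mean value theorem (Karatsuba, 1993, Chapter VI) states that for integers $\tau\ge1$ and $v\ge n\tau$,
$$
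J\le(n\tau)^{6n\tau}(2n)^{4n(n+1)\tau}\,P^{\,2v-\frac{n(n+1)}2\left(1-(1-1/n)^\tau\right)} .
$$
Take $\tau=\lceil n\log(n^2\log S)\rceil$ and $v=n\tau$. For $P\le S$ we get $J\le EP^{2v-n(n+1)/2}$, where $v$ and $\log E$ are at most $(n\log\log S)^{O(1)}$.

If $\delta S<4$, then $q=1$ works. Otherwise let $P=\lfloor\sqrt{\delta S}/2\rfloor$. Replacing $s$ by $s+xy$ with $1\le x,y\le P$ changes the sum by at most $\delta S/2$. Averaging over $x,y$ and choosing the best $s$ gives
$$
|V|\ge\tfrac\delta2P^2,\qquad V=\sum_{x,y\le P}e\Big(\sum_{j=1}^n\alpha_jx^jy^j\Big),\qquad\alpha_n=c .
$$
Hölder's inequality yields
$$
|V|^{2v}\le P^{2v-1}\sum_{\boldsymbol\mu}\nu(\boldsymbol\mu)\Big|\sum_xe\Big(\sum_j\alpha_j\mu_jx^j\Big)\Big|.
$$
Apply it again, expand the $2v$-th power, and use $\nu\le J$ twice:
$$
|V|^{4v^2}\le P^{8v^2-4v}J^2\prod_{j=1}^n\ \sum_{|\mu|\le vP^j}\Big|\sum_{|\mu'|\le vP^j}e(\alpha_j\mu\mu')\Big| .
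$$
Bound the factors with $j<n$ trivially and put $Y=vP^n$. This gives
$$
\frac1{(2Y+1)^2}\sum_{|\mu|\le Y}\Big|\sum_{|\mu'|\le Y}e(c\mu\mu')\Big|\ge\delta_1:=(\delta/2)^{4v^2}E^{-2}(3v)^{-2n}.
$$

We claim that some $q\le8/\delta_1$ has $\|qc\|\le2^{14}\delta_1^{-4}Y^{-2}$. Since $Y^2\ge(\delta S/16)^n$, this proves the lemma.

The claim is trivial if $Y<128\delta_1^{-2}$. Otherwise put $\kappa=\delta_1/4$ and $\zeta=1/(\delta_1Y)\le\kappa/32$. By the bound for geometric sums, at least $\kappa Y$ integers $\mu\in[1,Y]$ satisfy $\|c\mu\|\le\zeta$. Two of them differ by some $q\le2/\kappa$, so $\vartheta=\|qc\|\le2\zeta$.

Assume $\vartheta>0$. Split $[1,Y]$ into at most $4\vartheta Y+q$ progressions of difference $q$, each with at most $1/(2\vartheta)$ terms. On each progression the numbers $c\mu$ are $\vartheta$-separated modulo $1$. So at most $4\zeta/\vartheta$ of them have $\|c\mu\|\le\zeta$. Hence $\kappa Y\le16\zeta Y+4q\zeta/\vartheta$, which gives $\vartheta\le256\,\delta_1^{-3}Y^{-2}$. ∎

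For the rest of this subsection, $T\to\infty$ along a sequence, $\ell=\log T$, and $k$ is fixed. Other quantities may depend on $T$. Call a quantity *negligible* if it is at most $\ell^{o(1)}$. Call an integer $X\le T$ *large* if $\log X=\ell^{1-o(1)}$.

The next lemma says that making a polynomial phase nearly constant constrains at most one of a given set of independent frequencies.

**Lemma 3.** *Let $X$ be large, $D\ge1$ negligible, $c_1,\dots,c_D\in\mathbb R$, and $J\subseteq\{1,\dots,k\}$. Suppose that $\boldsymbol\beta\in\mathbb R^J$ satisfies, for a fixed $c_*>0$,*
$$
\|\mathbf b\cdot\boldsymbol\beta\|\ge X^{-1/10}\qquad\text{for }\mathbf b\in\mathbb Z^J,\ 0<|\mathbf b|\le X^{c_*}. \tag{4}
$$
*For sufficiently large $T$ there are a large $X'\le X^{1/10}$ and $J'\subseteq J$, with $|J'|\ge|J|-1$, such that the following holds for $\eta=(X')^{-D-1}$. For any real numbers $y_j$, some integer $1\le s\le X^{1/2}$ satisfies*
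$$
\|c_is^i\|\le\eta\quad(1\le i\le D),\qquad\|s\beta_j-y_j\|\le\eta\quad(j\in J').
$$

*Proof.* With $C$ from Lemma 2, set
$$
H=\eta^{-3},\qquad\delta=\tfrac12(2H+1)^{-D-k},\qquad Q=H\delta^{-(D\log\ell)^C}.
$$
For $X'\ge2$ we have $\log Q\le A\log X'$, where $A\ge1$ is negligible and independent of $X'$. Choose $X'=\lfloor X^{1/(AD\log\ell)}\rfloor$. Then $X'$ is large and $Q^D=X^{o(1)}$.

*Nearly rational coefficients.* We maintain integers $q,S$ and a set $I\subseteq\{1,\dots,D\}$ such that
$$
qS\le X^{1/2},\qquad\|c_i(qs)^i\|\le\eta\quad\text{for }i\notin I,\ 1\le s\le S. \tag{5}
$$
Start with $q=1$, $S=\lfloor X^{1/2}\rfloor$ and $I=\{1,\dots,D\}$. Call $i\in I$ *removable* if $\|q'c_iq^i\|\le Q/S^i$ for some integer $1\le q'\le Q$. In that case delete $i$ from $I$ and replace $(q,S)$ by $(qq',\lfloor S/Q^2\rfloor)$. Property (5) persists, because $s\le S/Q^2$ implies $q's\le S$ and
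$$
\|c_i(qq's)^i\|\le(Qs/S)^i\le1/Q\le\eta .
$$
After at most $D$ steps no index is removable. At that point $q=X^{o(1)}$ and $S=X^{1/2-o(1)}$.

*Linear relations.* A *relation* is a nonzero pair $(h,\mathbf b)\in\mathbb Z\times\mathbb Z^J$ with entries bounded by $H$, with $h=0$ if $1\notin I$, and with
$$
\|hc_1q+q\,\mathbf b\cdot\boldsymbol\beta\|\le1/(\delta S).
$$
Every relation has $\mathbf b\ne0$, since the index $1$ is not removable. It has $h\neq0$ by (4), since $1/(\delta S)=X^{-1/2+o(1)}$.

If there is no relation, let $J'=J$. Otherwise fix a relation $(h,\mathbf b)$, choose $j_0$ with $b_{j_0}\ne0$, and let $J'=J\setminus\{j_0\}$. No relation $(h',\mathbf b')$ has $\mathbf b'$ supported on $J'$. If one did, the vector $\mathbf b''=q(h'\mathbf b-h\mathbf b')$ would be nonzero at $j_0$, of size $X^{o(1)}$, and would satisfy $\|\mathbf b''\cdot\boldsymbol\beta\|\le2H/(\delta S)$. This contradicts (4).

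*Equidistribution.* Consider the points
$$
\mathbf z_s=\big((c_iq^is^i)_{i\in I},\,(qs\beta_j)_{j\in J'}\big),\qquad1\le s\le S .
$$
Every integer vector $\mathbf h$ with $0<|\mathbf h|\le H$ satisfies $|\sum_se(\mathbf h\cdot\mathbf z_s)|<\delta S$. Suppose this fails. If $h_i\ne0$ for some $i\in I$ with $i\ge2$, then Lemma 2 makes the largest such $i$ removable. Otherwise the sum is geometric and gives a relation supported on $J'$. Both are impossible.

Let $\mathbf z^*=(\mathbf 0,(y_j)_{j\in J'})$ and $K(\mathbf z)=\prod_m\cos^{2H}(\pi(z_m-z_m^*))$. The Fourier coefficients of $K$ are supported on $|\mathbf h|\le H$, their moduli sum to $1$, and the constant term is at least $2\delta$. So $K(\mathbf z_s)\ge\delta$ for some $s$.

If some coordinate has $\|z_m-z_m^*\|>\eta$, then $K(\mathbf z)\le\exp(-H\eta^2)=\exp(-1/\eta)<\delta$. Hence $\mathbf z_s$ is within $\eta$ of $\mathbf z^*$ modulo $1$. By (5), the integer $qs$ has the required properties. ∎

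We now prove Theorem 3. Truncating $f$ changes each side of the inequality by at most the discarded amplitudes. So we may assume that $f$ has $k<\infty$ tones, with $k>L$.

Suppose the theorem fails. Then along a sequence $T\to\infty$ there are formulas $\phi$ of the given shape such that
$$
\sup_{[0,T]}|\phi-f|<\sum_{j>L}a_j-\varepsilon, \tag{6}
$$
and whose floor arguments are bounded on $[0,T]$ by some $G\ge T$ with $\log G=\ell^{1+o(1)}$. Fix a small $\xi>0$.

**Claim.** For $l=0,\dots,L$ there are a large $X$, a progression $t_l+\tau m\in[0,T]$ with $m=0,\dots,X$, and a set $J$ of at least $k-l$ indices, such that:

- (a) $\|\lambda_jt_l+\theta_j\|\le(l+1)\xi$ for all $j\le k$.
- (b) $\|\tau\lambda_j-X^{-1/20}\lambda_j\|\le1/X$ for $j\in J$.
- (c) On the progression, the argument of each of the first $l$ floors is within $2$ of a polynomial in $\mathbb Z[m]$ of negligible degree.

We note two facts first. If $|u-\Pi|\le2$ and $\Pi$ is an integer, then $\lfloor u\rfloor=\Pi+\lfloor u-\Pi\rfloor$, and the floor restricted to $[-2,2]$ is piecewise Pfaffian. So (c) replaces the first $l$ floors by steps allowed in Lemma 1, without changing any value at the integers $0\le m\le X$.

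Next, call $m$ a *return* if $\|m\tau\lambda_j\|\le\xi$ for all $j\le k$. Returns form a proportion at least $\lceil1/\xi\rceil^{-k}$ of the integers in $[0,X/2]$. To see this, divide the torus into boxes of side at most $\xi$, take the most visited box, and subtract the first visiting time.

*The case $l=0$.* By (1), the frequencies are rationally independent. Kronecker's theorem gives a fixed $t_0\ge0$ satisfying (a). Take $X=\lfloor T\rfloor$, $\tau=X^{-1/20}$ and $J=\{1,\dots,k\}$.

*From $l$ to $l+1$.* Let $u(m)$ be the argument of the next floor after the above replacement. It is defined for real $m$, and $|u(m)|\le G$ at the integers of $[0,X]$. The number $r=\lceil10\log G/\log X\rceil$ is negligible. By Lemma 1, the line splits into a negligible number of points and intervals on which $u$ is analytic and $|u^{(r)}|$ is monotone.

Only $o(X)$ integers lie within $X^{9/10}$ of $0$ or of a splitting point. Choose a return $m_0\le X/2$ that is not among them.

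Let $d=\lfloor X^{4/5}\rfloor$. Take the $r$-th difference of $u$ with step $d$ on $[m_0-rd,m_0]$ and on $[m_0+d,m_0+(r+1)d]$. By the mean value theorem, each of these intervals contains a point where $|u^{(r)}|\le G(2/d)^r$. By monotonicity, the same bound holds on $[m_0,m_0+d]$. Taylor's theorem gives real $c_i$ with
$$
\Big|u(m_0+y)-\sum_{i<r}c_iy^i\Big|\le GX^{-r/10}\le1\qquad(0\le y\le X^{3/5}). \tag{7}
$$

Put $\beta_j=\tau\lambda_j$. By (b), for $\mathbf b\in\mathbb Z^J$,
$$
\mathbf b\cdot\boldsymbol\beta\equiv X^{-1/20}\,\mathbf b\cdot\boldsymbol\lambda+O(|\mathbf b|/X)\pmod 1.
$$
So (1) implies (4) for a sufficiently small fixed $c_*$. Apply Lemma 3 with $D=r-1$ and $y_j=(X')^{-1/20}\lambda_j$ to obtain $X'$, $J'$ and $s$.

Let $n_i$ be an integer nearest to $c_is^i$, and let $\Pi(m)=\sum_{i<r}n_im^i$. For $0\le m\le X'$ we have $sm\le X^{3/5}$. Hence (7) gives
$$
|u(m_0+sm)-\Pi(m)|\le1+\tfrac12+D/X'\le2 .
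$$
Take the new progression to have starting point $t_l+\tau m_0$, step $s\tau$ and length $X'$. It satisfies (a) because $m_0$ is a return, and (b) by Lemma 3. It satisfies (c) because the substitution $m\mapsto m_0+sm$ preserves integer coefficients and degrees. This proves the claim.

Now take $l=L$ and write $\phi_m=\phi(t_L+\tau m)$. By (6), this sequence is bounded independently of $T$. By Lemma 1 with $r=1$, it has a negligible number of monotone pieces. So its total variation is negligible.

By Kronecker's theorem, fix $z>0$ with $\|z\lambda_j-\frac12\|\le\xi$ for all $j$. Put $s=\lfloor zX^{1/20}\rfloor$. By (b),
$$
\|s\tau\lambda_j-\tfrac12\|\le\xi+o(1)\qquad(j\in J).
$$
The sum $\sum_{m\le X/2}|\phi_{m+s}-\phi_m|$ is at most $s$ times the total variation, so it is $o(X)$. Some return $m\le X/2$ therefore satisfies $|\phi_{m+s}-\phi_m|=o(1)$.

At time $t_L+\tau m$, every tone is within $O(\xi)$ of its maximum. At time $t_L+\tau(m+s)$, every tone in $J$ is within $O(\xi)+o(1)$ of its minimum. So $f$ drops between these two times while $\phi$ barely moves, and
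$$
2\sup_{[0,T]}|\phi-f|\ge2\sum_{j\in J}a_j-O(\xi)-o(1)\ge2\sum_{j>L}a_j-O(\xi)-o(1).
$$
The constant in $O(\xi)$ depends only on $f$ and $L$. For small $\xi$ this contradicts (6), which proves Theorem 3. ∎

### 3.2. Proof of Theorem 4

The lower bound used the equidistribution of polynomial phases of degree $(\log T)^{o(1)}$. At degree $(\log T)^{O(1)}$, a single polynomial phase can instead hold many periodic functions at once.

**Lemma 4.** *Let $B\ge2$ be an integer and let $p_1,\dots,p_m\le B$ be distinct primes. Let $w_i:\mathbb Z\to\{0,\dots,2^B\}$ have period $p_i$. There are nonnegative integers $Z,A,M,M'$ of $O(B^5)$ bits, with $Z>2^B$ and $M,M'\ge1$, such that*
$$
R(x;Z,A,M,M')=\sum_iw_i(x)\qquad\text{for all integers }0\le x\le2^B.
$$

*Proof.* Put $\Phi=\sum_iw_i$, $V=2^{2B}$, $s=3B$ and $v_i=\lceil p_i^sw_i/V\rceil$. Since $\Phi<V$ and $m2^{-s}\le1/V$,
$$
\sum_i\frac{v_i(x)}{p_i^s}\in\Big[\frac{\Phi(x)}V,\frac{\Phi(x)+1}V\Big)\subseteq[0,1). \tag{8}
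$$

Let $\Delta$ be the forward difference. If $v$ is integer-valued with prime period $p$, then
$$
\Delta^pv(x)\equiv v(x+p)-v(x)=0\pmod p.
$$
So $\Delta^pv/p$ is again integer-valued and $p$-periodic. It follows that $p_i^s$ divides $\Delta^jv_i$ for $j\ge Bs$. Newton's formula gives, for integers $x\ge0$,
$$
v_i(x)\equiv\sum_{j<Bs}\Delta^jv_i(0)\binom xj\pmod{p_i^s}.
$$

Let $M'=(Bs)!\prod_ip_i^s$ and $M=VM'$. The polynomial
$$
M\sum_ip_i^{-s}\sum_{j<Bs}\Delta^jv_i(0)\binom xj
$$
has integer coefficients. Reduce them to $[0,M)$ and call the result $\Pi$. By (8), $\Pi(x)\bmod M=M\sum_iv_i(x)/p_i^s$. Therefore $\lfloor(\Pi(x)\bmod M)/M'\rfloor=\Phi(x)$.

Finally, let $Z=\Pi(2^B)+2^B+1$ and $A=\Pi(Z)$. For $0\le x\le2^B$ we have $A\equiv\Pi(x)\pmod{Z-x}$ and $0\le\Pi(x)<Z-x$. So $A\bmod(Z-x)=\Pi(x)$. The degree of $\Pi$ is less than $3B^2$. Hence $M$, $Z$ and $A$ have $O(B^2\log B)$, $O(B^3)$ and $O(B^5)$ bits. ∎

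To prove Theorem 4, we approximate $p$ by a composition of two sums of periodic functions. Put $C_0=2^b$ and $x=n+C_0\in[0,2^{b+1}]$. Write
$$
p(n)=\sum_{j=1}^ka_j\cos\big(2\pi(\alpha_jx+\theta_j)\big),\qquad a_j\ge0,
$$
where only the phases depend on $b$. Fix an integer $K_0\ge8$ with $(k+2\pi\sum_ja_j)/K_0\le\varepsilon$.

Let $m=b+4$, let $p_1,\dots,p_m$ be the first $m$ primes, and let $P$ be their product. Then $x/P\le1/8$. Let $c_i(x)\in[0,p_i)$ be the residue of $x(P/p_i)^{-1}$ modulo $p_i$. By the Chinese remainder theorem,
$$
\sum_i\frac{c_i(x)}{p_i}=\frac xP+\kappa\qquad\text{for some }\kappa\in\mathbb Z. \tag{9}
$$
With $K=mK_0$ and $\{\cdot\}$ the fractional part, define
$$
s_0=\sum_i\Big\lfloor\frac{Kc_i}{p_i}\Big\rfloor,\qquad s_j=\sum_i\Big\lfloor K\Big\{\frac{\alpha_jPc_i}{p_i}\Big\}\Big\rfloor\quad(1\le j\le k).
$$
These integers lie in $[0,mK)$. By (9), $\kappa$ is the integer nearest to $s_0/K$. Multiplying (9) by $\alpha_jP$ gives
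$$
\big\|\alpha_jx-(s_j/K-\kappa\alpha_jP)\big\|\le1/K_0 .
$$
Thus the integer $y_j=s_0+mKs_j<(mK)^2$ determines the $j$-th tone up to an error $2\pi a_j/K_0$. Denote this estimate by $F_j(y_j)\in[-a_j,a_j]$, and set $F_j=0$ at unused arguments.

By Bertrand's postulate, choose distinct primes $r_1,\dots,r_k$ in $((mK)^2,2^k(mK)^2]$. Choose integers $e_j\in[0,\prod_i r_i)$ that are congruent to $1$ modulo $r_j$ and to $0$ modulo the other $r_i$. Put
$$
Y=\sum_je_jy_j,\qquad\Psi(Y)=\sum_j\big\lfloor K_0\big(a_j+F_j(Y\bmod r_j)\big)\big\rfloor .
$$
Since $Y\bmod r_j=y_j$, we have
$$
\Big|\frac{\Psi(Y)}{K_0}-\sum_ja_j-p(n)\Big|\le\varepsilon.
$$

The number $Y$ is a sum over $i$ of nonnegative integer-valued $p_i$-periodic functions of $x$, and $Y\le b^{O(k)}$ for large $b$. The function $\Psi$ is a sum of nonnegative integer-valued $r_j$-periodic functions, bounded independently of $b$. All the primes are $O(b^4)$. So for large $b$, Lemma 4 applies to both sums with $B=b^5$. The resulting integers have $O(b^{25})\le b^{26}$ bits. This proves Theorem 4. ∎

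### 3.3. Proof of Theorem 1 based on Theorems 3 and 4

**Part 1.** Bounds of the form $\exp((\log T)^{1+o(1)})$ are preserved by affine combinations and by composition. So the floor arguments of a fixed network satisfy the hypothesis of Theorem 3 for every $c>0$ and all large $T$. Letting $\varepsilon\to0$ gives the inequality. The first $L$ tones attain it.

**Part 2.** We build the network in three stages.

*Exact arithmetic.* The odd part of $\varrho_\gamma$ is $H_\gamma$, and its even part is $E(x)=x^2+g(x)$. Moreover,
$$
E(x)+E(x+1)=2x^2+2x+2.
$$
So subnetworks of constant size compute $x^2$, products, $g$, $\|x\|$ and $H_\gamma$ exactly, for all real inputs. For integers $m\ge1$ they also compute
$$
\frac1m=g(2H_\gamma(m)),\qquad h(m)=H_\gamma(m)-\frac1{2m}.
$$
Let $a$ be an integer and $y=2a/m$. The function $g$ is affine on $[y,y+1/m]$, with slope $\sigma=m(g(y+1/m)-g(y))=\pm1$. Checking the two signs gives
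$$
a\bmod m=\frac m2\big(1+\sigma\,(g(y)-1)\big). \tag{10}
$$
Also $\lfloor a/m\rfloor=(a-a\bmod m)/m$. Hence a subnetwork of constant size computes $R$ at the integer arguments of Theorem 4.

*All integer times.* Let $f$ be almost periodic and let $\varepsilon>0$. Choose a finite sum of tones $\tilde f$ within $\varepsilon$ of $f$. Choose $\nu>0$ such that $|\tilde f(t)-\tilde f(t')|\le\varepsilon$ whenever $|t-t'|\le2/\nu$.

Apply Theorem 4 to $p(n)=\tilde f(n/\nu)$ at the scales $b_r=\lfloor2^{(r-1)/26}\rfloor$. For all $r$ from some $r_0\ge2$ on, this gives integers $C_{i,r}\le U_r^{1/2}$, where $0\le i\le8$. Define nine real weights
$$
\Theta_i=\sum_{r\ge r_0}C_{i,r}U_r^{-2}.
$$
Since $U_{r+1}=U_r^2$, the terms before the $r$-th contribute an integer to $U_r\Theta_i$. The later terms are small, and
$$
U_r\Theta_i\equiv\frac{C_{i,r}+\zeta}{U_r}\pmod1,\qquad0\le\zeta\le U_r^2\sum_{r'>r}U_{r'}^{-3/2}\le\frac2{U_r}.
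$$
As $U_r\ge16$, the displayed fraction and $\zeta$ both lie in $[0,\frac12]$. So the network recovers $C_{i,r}$ exactly from $U_r$ by
$$
y=U_r\|U_r\Theta_i\|,\qquad C_{i,r}=y-\|y\| .
$$

It remains to produce a suitable $U_r$ from an integer $n$. Apply $h$ to $n^2+n_0$ a total of $\lceil\log27/\log\gamma\rceil$ times, where the integer $n_0$ is a bias. By (3), the result is some $U_r$ with
$$
2^r\ge\big(\log_2(n^2+n_0)\big)^{27}.
$$
If $n_0$ is large enough, then $r\ge r_0$ and $|n|\le2^{b_r}$ for every $n\in\mathbb Z$.

Combining these subnetworks gives a network $\Phi$ with
$$
|\Phi(n)-\tilde f(n/\nu)|\le\varepsilon\qquad\text{for all }n\in\mathbb Z .
$$
Its architecture depends only on $\gamma$, and it has $O(1+1/\log\gamma)$ neurons.

*All real times.* We use the partition of unity of Shen et al. (2022) and Wang et al. (2024). The function $\psi(x)=g(x+1-g(x+1))$ is a tent of height $1$ on each interval $[2j,2j+1]$ and vanishes elsewhere. It satisfies $\sum_{i=0}^3\psi(x+i/2)=1$. Define
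$$
\phi(t)=\sum_{i=0}^3\psi(x_i)\,\Phi\big(x_i-g(x_i)\big),\qquad x_i=\nu t+\frac i2. \tag{11}
$$
If $\psi(x_i)\ne0$, then $x_i-g(x_i)$ is an integer within $2$ of $\nu t$. If $\psi(x_i)=0$, the term vanishes, because products are exact. Hence $|\phi(t)-f(t)|\le3\varepsilon$ for all $t\in\mathbb R$. This proves Theorem 1. ∎

### 3.4. Proof of Theorem 2 based on Theorems 3 and 4

**Part 1, necessity.** Consider a PEUAF network with $N$ neurons. The input of neuron $i$ is $c_it+u_i(t)$, where $u_i$ is an affine function of earlier outputs and is therefore bounded. Let $w_i$ be its frequency parameter and put $\omega_i=w_ic_i/2$.

We claim that as $t\to+\infty$ every output has the form $F(\omega_1t,\dots,\omega_Nt)+o(1)$, with $F$ continuous on $(\mathbb R/\mathbb Z)^N$. This follows by induction, since PEUAF and $g$ are Lipschitz:

- If $c_i<0$, the output tends to $-1$.
- If $c_i=0$, it equals $\mathrm{PEUAF}(u_i(t))$.
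- If $c_i>0$, it equals $g(2\omega_it+w_iu_i(t))$ for large $t$.

A network $\phi$ with finite uniform error has no linear term in its output. So the mean of $\phi(t)e(-\lambda t)$ over $[0,T]$ tends to zero unless $\lambda\in\sum_i\mathbb Z\omega_i$.

If $f$ has rank greater than $N$, fix rationally independent $\lambda_0,\dots,\lambda_N$ with $\hat f(\lambda_j)\ne0$. One of them lies outside $\sum_i\mathbb Z\omega_i$. The error is therefore at least $\min_j|\hat f(\lambda_j)|$, for every choice of parameters.

**Part 1, sufficiency.** By Bohr's approximation theorem, $f$ is a uniform limit of finite sums of tones with frequencies in $\{\lambda:\hat f(\lambda)\neq0\}$ (Besicovitch, 1932). If $f$ has rank at most $k$, the frequencies of such a sum $p$ generate a free abelian group of rank at most $k$. So $p(t)=F(\omega_1t,\dots,\omega_kt)$, with $\omega_j>0$ and $F$ continuous on the torus.

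Use a first layer of $4k+2$ neurons,
$$
\mathrm{EUAF}(\pm t),\qquad\mathrm{EUAF}(\pm2\omega_jt),\qquad\mathrm{EUAF}(\pm2\omega_jt+\tfrac12),
$$
and call its output $\mathbf z(t)\in[-1,1]^{4k+2}$. The map $x\mapsto(g(2x),g(2x+\frac12))$ is injective on $\mathbb R/\mathbb Z$. By Tietze's theorem, there are continuous functions $F_\pm$ on the cube with $p(t)=F_\pm(\mathbf z(t))$ for $\pm t\ge0$.

Let $u=\min(z_1,0)-\min(z_2,0)$, where $z_1,z_2$ are the coordinates $\mathrm{EUAF}(t)$ and $\mathrm{EUAF}(-t)$. Along $\mathbf z(t)$ we have $u=t/(1+|t|)$. Put $\chi_\pm=\min(1,\max(0,\pm2u))$. The function
$$
\chi_+F_++\chi_-F_-+(1-\chi_+-\chi_-)\,p\Big(\frac u{1-|u|}\Big),
$$
with the last term read as zero for $|u|\ge\frac12$, is continuous on the cube and equals $p(t)$ at $\mathbf z(t)$. By the theorem of Shen et al. (2022) stated in Section 2.2, $O(k^2)$ EUAF neurons approximate it to every accuracy.

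**Part 2.** Use (11), with $\Phi$ given by Theorem 4 at the single scale $b=\lceil\log_2(\nu T+2)\rceil$. Take $C_0,\dots,C_8$ as constants. Compute remainders by (10), and reciprocals by
$$
\frac1y=1+\mathrm{EUAF}(1-y)\qquad(y\ge1).
$$
The computation has a fixed number of sums, products and bounded functions. So on $[0,T]$ all its values are bounded by an integer $\Omega=2^{O(b^{26})}$.

On $[-\Omega,\Omega]$ we have $g(x)=\mathrm{EUAF}(x+2\Omega)$. Products are obtained from reciprocals, as in Shen et al. (2022). For $y\in[0,1]$, the number $\frac6{y+1}-\frac6{y+2}$ is at least $1$, and its reciprocal is $(y^2+3y+2)/6$. This gives $y^2$ exactly, and rescaling gives exact products on $[-\Omega,\Omega]^2$. The resulting EUAF network has an absolute number of neurons. Its parameters are bounded by $\Omega^{O(1)}\le\exp((\log T)^{27})$ for large $T$.

**Part 3.** All PEUAF networks with $N$ neurons are formulas of one shape with $N$ floors. If the parameters are bounded by $W\ge1$, then the floor arguments are $O_N(W^2T)$ on $[0,T]$. Let $c'$ be given by Theorem 3 with $\varepsilon=a_{N+1}/4$. If $W\le\exp((\log T)^{1+c'/2})$ and $T$ is large, the error is at least $3a_{N+1}/4$. So $c=c'/2$ works. This proves Theorem 2. ∎

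## 4. Conclusion and Discussion

Super-expressiveness on bounded domains does not carry over to the whole time axis. A PEUAF neuron supplies at most one independent frequency. On Diophantine signals, no elementary activation of order at most $1$ does better than one tone per floor. Every order above $1$ admits an activation for which a fixed architecture approximates all almost periodic signals. On finite windows the same obstruction appears as a cost in parameter size, which is superpolynomial but at most quasi-polynomial in the length of the window.

These results concern representation in exact real arithmetic and make no claim about training. The exponent $27$ in Theorem 2 has not been optimized, and we do not know whether a larger fixed architecture can bring it arbitrarily close to $1$. We also do not know whether rational independence can replace the Diophantine condition in Theorem 3. Stationary signals with continuous spectrum are not treated here, and it would be interesting to relate the growth they require to their entropy.
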